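\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\def\prf{\noindent{\bf Proof. }}
\def\qed{\hspace{.1in}$\blacksquare$\medskip}
\def\RR{{\mathbb R}}
\def\QQ{{\mathbb Q}}
\def\NN{{\mathbb N}}
\def\KK{{\mathbb K}}
\def\OO{{\cal O}}
\def\mm{{\mathfrak m}}
\def\nn{{\mathfrak n}}
\def\Pr{{\mathbf P}}
\def\E{{\mathbf E}}
\def\st{\operatorname{st}}
\def\res{\operatorname{res}}
\def\eps{\varepsilon}

\title{On the possible limits of stochastic gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic gradient algorithms with steps $A/n$ and a nondegenerate martingale noise which has a bounded moment of order $q>2$ and lets the process reach every open set. For a real analytic potential, the law of the limit has a subanalytic support and locally finitely many atoms. For polynomials of given degree and dimension, a fixed finite system of polynomial inequalities tells whether a point is an atom. For polynomial gradient-like fields satisfying an angle condition, that question is undecidable. The first two results use the non-oscillation theorem of a recent preprint by Ding.
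\end{abstract}

\section{Introduction}
Let $V:\RR^m\to\RR$ be real analytic, let $F=-\nabla V$, and consider the algorithm
\begin{equation}\label{eq:sa}
x_{n+1}-x_n=\gamma_{n+1}(F(x_n)+U_{n+1}).
\end{equation}
Throughout, $(x_n)$ and $(U_n)$ are adapted to a filtration $\{{\cal F}_n\}$ and
\begin{description}
\item[(a)] $\gamma_n=A/n$ with $A>0$;
\item[(b)] $\E(U_{n+1}|{\cal F}_n)=0$;
\item[(c)] for some $q>2$, $\E(\|U_{n+1}\|^q|{\cal F}_n)$ is bounded by a constant;
\item[(d)] $\liminf_n\lambda_{min}[\E(U_{n+1}U_{n+1}^T|{\cal F}_n)]>0$ almost surely.
\end{description}
We call the process {\em irreducible} if, for every nonempty open set $O$, $\Pr(x_n\in O)>0$ for infinitely many $n$. Independent standard Gaussian $U_n$ give an example.

Almost surely on the event that it is bounded, $(x_n)$ converges to a critical point $x_\infty$. This is due to Tadi\'c \cite{Tad}, see also \cite{DK}. Bena\"im \cite{B16} obtained it by shadowing, under a spectral condition, and used it to rule out connected sets of linearly unstable points as limits. We write $\{x_\infty\in C\}$ for the event that $(x_n)$ converges to a point of $C$.

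This leaves the question of which critical points do occur. The non convergence theorems \cite{Pem90,BD,B16,RT} need a repelling direction. Without one, a saddle may or may not be a limit. Dimension one is studied in \cite{Pem91,Kar}. In higher dimension, Szafraniec \cite{Sz1,Sz2} gives sufficient conditions for a critical point to attract an open set under the flow. Gradient flows are transcendental, and there is no evident reason for the set of possible limits to have any finiteness property. We show that it belongs to the same geometric category as $V$.

\begin{theorem}\label{th:an}
Let $V$ be real analytic. There is a locally finite family $(Z_i)$ of subanalytic $C^3$ submanifolds of $\RR^m$, made of critical points and depending only on $V$, such that the following holds under (a)--(d).
\begin{description}
\item[(i)] Almost surely on the event that $(x_n)$ is bounded, $x_\infty\in\bigcup Z_i$.
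\item[(ii)] If a subanalytic set $C$ contains no nonempty relatively open subset of any $Z_i$, then $\Pr(x_\infty\in C)=0$.
\item[(iii)] If the process is irreducible, then $\Pr(x_\infty\in C)>0$ for every nonempty relatively open subset $C$ of any $Z_i$.
\end{description}
\end{theorem}

Let $\mathsf{Supp}(V)$ be the closure of $\bigcup Z_i$, and let $\mathsf{Trap}(V)$ be the union of the $Z_i$ of dimension zero. For an irreducible process these are the support and the set of atoms of the law of $x_\infty$. The first is subanalytic and the second is locally finite. Let ${\cal P}_{m,D}$ be the space of real polynomials of degree at most $D$ in $m$ variables.

\begin{theorem}\label{th:pol}
For all $m$ and $D$, the subsets
$$\{(V,p):p\in\mathsf{Trap}(V)\}\quad\mbox{and}\quad\{(V,p):p\in\mathsf{Supp}(V)\}$$
of ${\cal P}_{m,D}\times\RR^m$ are finite Boolean combinations of polynomial inequalities with integer coefficients.
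\end{theorem}

\begin{remark}{\rm
Hence, for fixed $m$ and $D$, one can decide from rational $V$ and $p$ whether an irreducible process has $\Pr(x_n\to p)>0$, however degenerate $p$ is. The number of traps is bounded in terms of $m$ and $D$, and the traps of a rational polynomial have algebraic coordinates. The proof uses compactness and does not exhibit the inequalities.}
\end{remark}

\begin{example}{\rm
The origin is a non isolated global minimum, with zero Hessian, of both $x^2y^2$ and $y^2((x-y)^2+y^2/100)$. It is not a trap of the first, whose flow preserves $x^2-y^2$. It is a trap of the second. Indeed $V/(x^2+y^2)^2$ does not increase along orbits, so a sector around $(1,1)$ is forward invariant and attracted by the origin.}
\end{example}

The convergence theorems of \cite{CHJ,B16} treat gradients and gradient-like fields with an angle condition alike. For the present question the two classes differ.

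\begin{theorem}\label{th:und}
There are $m$, $D$, a nondegenerate quadratic form $V$ on $\RR^m$ and a computable sequence $(F_j)$ of homogeneous polynomial vector fields of degree $D$ with integer coefficients such that
\begin{description}
\item[(i)] $\langle\nabla V,F_j\rangle\leq-c_j\|\nabla V\|\|F_j\|<0$ outside the origin, with $c_j>0$;
\item[(ii)] for irreducible processes (\ref{eq:sa}) with $F=F_j$ satisfying (a)--(d), the set of $j$ such that $\Pr(x_n\to0)>0$ does not depend on the processes and is not recursive.
\end{description}
\end{theorem}

Theorems \ref{th:an} and \ref{th:pol} rest on a deterministic result, Theorem \ref{th:main}. In \cite{B16} the algorithm is viewed as an exponentially small perturbation of an orbit and is then shadowed. We apply the same idea to the gradient orbits themselves. In a suitable time, such an orbit is an exponentially small perturbation of an orbit of a field in fewer variables, and this can be iterated. To find that time we need the theorem of Ding \cite{Ding} that analytic gradient orbits do not oscillate.

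The algebraic tools come from Hardy fields \cite{Ros}, convex valuations \cite{DL} and pre-$H$-fields \cite{ADH}. Lemma \ref{lem:dense} is a relative of the theorem of Grigoriev and Singer \cite{GS} on the exponents of series solutions. The closest result to Theorem \ref{th:pol} that we know is that subsets of $\RR^n$ definable in the field of transseries are semialgebraic \cite{ADH}. It concerns formal solutions and does not measure sets of initial conditions. The question of algebraic criteria for degenerate equilibria goes back to Arnold \cite{Arn}, who showed that there is none for the Lyapounov stability of general fields.

\paragraph{Outline} Section \ref{sec:back} collects the tools. Section \ref{sec:main} proves Theorem \ref{th:main}. Section \ref{sec:sa} transfers it to the algorithm, and Section \ref{sec:und} proves Theorem \ref{th:und}.

\section{Notation and background}\label{sec:back}
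Let $\Phi$ be the possibly incomplete flow of a vector field $F$. Set $\pi(x)=\lim_{t\to\infty}\Phi_t(x)$ when this limit exists, and $W(C)=\pi^{-1}(C)$. A set is {\em thin} if it is contained in countably many $C^3$ hypersurfaces.

\paragraph{Definable sets} {\em Definable} means either globally subanalytic or semialgebraic over $\QQ$, the choice being fixed. In both cases these are the sets definable without parameters in an o-minimal structure. We use cell decomposition, definable choice and stratification of maps freely \cite{DM}.

A {\em model} is a real closed field $L$ with the first order theory of this structure. Definable sets and maps make sense in $L$. For $y\in L^\nu$, the values at $y$ of the definable functions form a submodel $\langle y\rangle$. The tuple $y$ is {\em generic} if it lies in no definable set of dimension $<\nu$. In that case every generic tuple of $\langle y\rangle$ extends to a generic generating tuple of length $\nu$.

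A {\em neighborhood} of a generic $y$ is a definable open set containing it. Every first order property of $y$ holds on a neighborhood. Every definable function is as differentiable as we wish on a neighborhood. An element of $L$ is {\em finite} if it is bounded by an integer. It then has a standard part $\st(\cdot)\in\RR$, and it is {\em infinitesimal} if this is $0$.

We use the preparation theorem of Parusi\'nski \cite{Par} and Lion and Rolin \cite{LR} in the following form (see \cite{Mil} for the semialgebraic case).

\begin{proposition}\label{prop:prep}
Let $E\subset L$ be a submodel, $z\in L\setminus E$, and $\phi$ a function of one variable, definable with parameters in $E$, with $\phi(z)\neq0$. On an interval containing $z$, with endpoints in $E\cup\{\pm\infty\}$,
$$\phi(\zeta)=a|\zeta-\theta|^{q}\,{\cal U}(b_1|\zeta-\theta|^{q_1},\ldots,b_j|\zeta-\theta|^{q_j}),$$
where $a,\theta,b_i\in E$ and $q,q_i\in\QQ$. At $\zeta=z$ the arguments of ${\cal U}$ are finite, and ${\cal U}$ is definable, analytic and positive near their standard part.
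\end{proposition}

\begin{theorem}[\cite{Ding}, Theorem 1.2]\label{th:ding}
Let $x(t)$ be a convergent orbit of a real analytic gradient field and $S$ a globally subanalytic set. Either $x(t)\in S$ for all large $t$, or $x(t)\notin S$ for all large $t$.
\end{theorem}

\paragraph{Non convergence} We shall need the following criterion.

\begin{theorem}[\cite{RT}, Theorem 2.2.1]\label{th:RT}
Let $Y_{n+1}-Y_n=\gamma_{n+1}G_n+c_{n+1}(e_{n+1}+r_{n+1})$, where all sequences are adapted, $c_n>0$ is deterministic with $\sum c_n^2<\infty$, and $(e_n)$ is a martingale difference sequence with finite conditional variances. Suppose that almost surely on an event $\Gamma$: $\langle Y_n,G_n\rangle\geq0$ for large $n$, $\sum\|r_n\|^2<\infty$, $\liminf\E(\|e_{n+1}\|^2|{\cal F}_n)>0$, and $\limsup\E(\|e_{n+1}\|^q|{\cal F}_n)<\infty$ with $q>2$. Then $\Pr(\Gamma\cap\{Y_n\to0\})=0$.
\end{theorem}

\paragraph{Shadowing} Our shadowing tool is the method of Lyapounov and Perron, with unbounded rates. In the next lemma and in Section \ref{sec:main}, $\|\cdot\|$ is the sup norm or its operator norm.

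\begin{lemma}\label{lem:LP}
For $s\geq s_0$, $\|\zeta\|\leq1$ and a parameter $c$ in an open set, consider
\begin{equation}\label{eq:LP}
\dot\zeta_i=\mu_i(c,s)(\zeta_i+\rho_i(c,s,\zeta)).
\end{equation}
Assume that $\mu_i,\rho,\partial_\zeta\rho$ are continuous, that each $\mu_i$ has constant sign, $|\mu_i|\geq\mu>0$, and $\|\rho\|,\|\partial_\zeta\rho\|\leq1/4$. Let $I=\{i:\mu_i<0\}$.
\begin{description}
\item[(i)] For $\theta\in]-\frac12,\frac12[^I$ there is a unique solution on $[s_0,\infty[$ with $\zeta_I(s_0)=\theta$. The map $\omega\mapsto\omega_I(s_0)$ is a bijection from the $O(e^{\mu s/2})$ solutions of its variational equation onto $\RR^I$.
\item[(ii)] There is $C_r$ such that, if $C_r\eps\leq\mu/2$ and the derivatives in $(c,\zeta)$ of orders $1$ to $r+1$ of $\rho$ and $\log|\mu_i|$ are continuous and uniformly $O(e^{\eps s})$, then this solution is $C^r$ in $(c,\theta)$, with derivatives uniformly $O(e^{C_r\eps s})$.
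\end{description}
\end{lemma}
\prf For $T\leq\infty$ let
$$({\cal K}f)_i(s)=\int_{s_i}^s\exp\Big(\int_t^s\mu_i\Big)\mu_i(t)f_i(t)\,dt,$$
where $s_i=s_0$ if $i\in I$ and $s_i=T$ otherwise. This operator has norm at most $1$ for the uniform norm on $[s_0,T[$. It has norm at most $2$ for $\sup e^{-\lambda s}\|f(s)\|$ when $0\leq\lambda\leq\mu/2$.

The solutions with $\zeta_I(s_0)=\theta$, and whose other coordinates vanish at $T$ if $T<\infty$, are the fixed points of $\zeta\mapsto\zeta^\theta+{\cal K}\rho(\zeta)$. Here $\zeta_i^\theta=\theta_i\exp\int_{s_0}^s\mu_i$ for $i\in I$ and $\zeta_i^\theta=0$ otherwise. This map is a contraction of the unit ball into the ball of radius $3/4$. The same argument with $\lambda=\mu/2$ applies to the variational equation, which proves (i).

For $T<\infty$ the fixed point $\zeta^T$ is $C^{r+1}$ in $(c,\theta)$. Each of its derivatives $\omega$ solves $\dot\omega_i=\mu_i(\omega_i+\partial_\zeta\rho_i\,\omega+f_i)$ with bounded boundary values. Here $f_i$ is a universal polynomial in the lower order derivatives of $\zeta^T$, in $\rho$, and in the derivatives of $\rho$ and $\log|\mu_i|$. By induction and the weighted bound on ${\cal K}$, all derivatives up to order $r+1$ are $O(e^{C_r\eps s})$, uniformly in $T$. Ascoli's theorem and uniqueness give (ii) as $T\to\infty$. \qed

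\section{A finiteness result for gradient flows}\label{sec:main}
We treat two situations together.
\begin{description}
\item[(A)] $F=-\nabla V$ with $V$ analytic on $\RR^m$, $\Omega$ is a bounded open ball, and definable means globally subanalytic.
\item[(P)] $F(V,x)=(0,-\nabla V(x))$ on $\Omega={\cal P}_{m,D}\times\RR^m$, and definable means semialgebraic over $\QQ$.
\end{description}

\begin{theorem}\label{th:main}
Assume (A) or (P). Let ${\cal E}$ be the set of equilibria in $\Omega$ and let $r\geq1$. There are finitely many definable $C^r$ manifolds $Z_i\subset{\cal E}$ and, for each $i$, countably many $C^r$ submanifolds $M_{ij}$ of a common dimension $d_i$, such that
\begin{description}
\item[(i)] $W({\cal E})=\bigcup_{i,j}M_{ij}$;
\item[(ii)] $\pi:M_{ij}\to Z_i$ is a $C^r$ submersion, and $\bigcup_j\pi(M_{ij})=Z_i$.
\end{description}
In particular $p\mapsto\dim W(p)=\max\{d_i-\dim Z_i:p\in Z_i\}$ is a definable function.
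\end{theorem}

The conclusion survives any subdivision of the $Z_i$ into definable manifolds. Finiteness will come from compactness, so we must work with limits of orbits as well as with true ones.

\paragraph{Formal orbits} An {\em asymptotic field} is a model $L$ together with a derivation $\partial$, obeying the chain rule for definable $C^1$ functions, and a convex subring $\OO$ with maximal ideal $\mm$. We require $\partial\OO\subset\mm$ and
\begin{equation}\label{eq:H}
\partial X>0,\qquad\frac{X}{\partial X}\,\partial\OO\subset\mm\qquad\mbox{for all }X>\OO.
\end{equation}
A {\em formal orbit} of a definable vector field $F$ is a tuple $y$ generating an asymptotic field $L=\langle y\rangle$, with $\partial y=F(y)$.

\begin{example}\label{ex:hardy}{\rm
Let $x(t)$ be an orbit converging to a point of ${\cal E}$. By Theorem \ref{th:ding} and definable choice, the germs at infinity of the functions $g(x(t))$, with $g$ definable, form a model. It is closed under $d/dt$, so each germ is monotone and has a limit in $[-\infty,\infty]$. Let $\OO$ be the bounded germs. Then $\mm$ consists of the germs tending to $0$, and the axioms follow from l'H\^opital's rule.}
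\end{example}

A {\em test} is a finite list of conditions of the form $y\in S$, $g(y)\in\OO$ or $g(y)\in\mm$, with $S$ and $g$ definable. A true orbit, defined on a half line, passes these conditions if, respectively, it is eventually in $S$, $g$ is eventually bounded along it, or $g$ tends to $0$ along it.

The reduced fields met below are not gradients, but they keep a trace of the symmetry of the Hessian. Call $f\in L$ {\em integrable} if $|f|\leq\partial g$ for some finite $g$. Integrable elements form a convex additive group, which is nonzero if $\partial\neq0$. For square matrices over $L$ put $H^P=(\partial P+PH)P^{-1}$. We say that $P$ {\em symmetrizes} $H$ if $H^P$ is symmetric modulo integrable entries. A change of coordinates $\phi$ replaces $DF(y)$ by $DF(y)^{D\phi(y)}$, so it preserves symmetrizability.

\begin{lemma}\label{lem:sym}
Suppose $\partial\neq0$.
\begin{description}
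\item[(i)] If $P$ symmetrizes $H$, so does $QP$ for every orthogonal $Q$. For a suitable $Q$, the off-diagonal entries of $H^{QP}$ are integrable.
\item[(ii)] If $P$ symmetrizes a block triangular matrix, each diagonal block is symmetrized by some $P'$ with $\|P'^{\pm1}\|\leq C\|P^{\pm1}\|$, where $C$ depends only on the size.
\item[(iii)] A block triangular matrix with symmetrizable diagonal blocks is symmetrizable.
\end{description}
\end{lemma}
\prf The entries of $Q$ are finite, so $(\partial Q)Q^{-1}$ is integrable. With the spectral theorem this gives (i). For (ii), take $H$ upper block triangular and write $P=QR$ with $Q$ orthogonal and $R$ upper triangular. Then $R$ symmetrizes $H$, and the diagonal blocks of $H^R$ are the $H_{ii}^{R_{ii}}$. For (iii), symmetrize each block, and multiply the matrices used by scalars so as to make the off-diagonal blocks integrable. This adds only scalar matrices to the diagonal blocks. \qed

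\paragraph{The dominant scale} Fix a generic formal orbit $y\in L^\nu$ with $\partial\neq0$. Then $\mm\neq0$, so there is $X_1>\OO$. Suppose each $X_{i+1}$ exceeds all powers of $X_i$. By Proposition \ref{prop:prep} and induction, $\langle X_1,\ldots,X_i\rangle$ is bounded by the powers of $X_i$. So the $X_i$ form a generic tuple, and there are at most $\nu$ of them. Hence there is a {\em scale}: an element $X>\OO$ such that each element of $L$ is bounded by a power of $X$.

We view $X$ as a definable function near $y$. We replace $\partial$ by $(X/\partial X)\partial$, and write $\hat F=(X/dX(F))F$ for the corresponding field. The axioms are preserved, $\partial X=X$, and the new time is $s=\log X$. Put
$$\deg f=\inf\{q\in\QQ:|f|\leq X^q\}.$$
This is finite for $f\neq0$, additive on products, and $\deg(f+g)\leq\max(\deg f,\deg g)$. The degree of a tuple or matrix is the largest degree of its entries. Density refers to this valuation. Applying (\ref{eq:H}) to $X^q/|f|$ or to its inverse gives
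\begin{equation}\label{eq:deg}
\st(\partial f/f)=\deg f,\quad\mbox{hence}\quad\deg\partial f\leq\deg f,\quad\st(\partial^jf/f)=(\deg f)^j.
\end{equation}
So integrable elements are infinitesimal. Elements of negative degree are integrable, by comparison with $\partial(-X^{-q})$.

\begin{lemma}\label{lem:mon}
There is a generic tuple $(u,w,z)$ generating $L$, with $w=(w_1,\ldots,w_k)$, $w_1=X$, $w_i>0$ and $z=(z_1,\ldots,z_l)$, having the following properties. Put $\KK=\langle u\rangle$ and $L_0=\langle u,w\rangle$, and call $bw^q$ a monomial when $b\in\KK$ and $q\in\QQ^k$.
\begin{description}
\item[(i)] Nonzero elements of $\KK$ have degree $0$. The $\deg w_i$ are independent over $\QQ$. For each nonzero $f\in L$ there is a monomial $\nn$ with $\deg(f-\nn)<\deg f$.
\item[(ii)] Finite sums of monomials are dense in $L_0$. The operators $\partial/\partial u_i$ and $w_i\,\partial/\partial w_i$ do not increase the degree on $L_0$.
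\item[(iii)] Every neighborhood of $(u,w)$ contains a cone
$${\cal C}=\{u\in\Omega_0,\ w_1>N(u),\ w_1^{\alpha_i}<w_i<w_1^{\beta_i}\mbox{ for }i\geq2\},$$
where $\Omega_0$ is a neighborhood of $u$, $N\geq1$ is definable and continuous on $\Omega_0$, and $\alpha_i,\beta_i$ are rationals with $\alpha_i<\deg w_i<\beta_i$.
\end{description}
\end{lemma}
\prf Take a maximal generic $u$ such that the degree vanishes on $\langle u\rangle\setminus\{0\}$. Suppose $\deg(f-\theta)=0$ for all $\theta\in\KK$. By Proposition \ref{prop:prep}, $(u,f)$ would contradict maximality. So each element of degree $0$ differs from an element of $\KK$ by one of negative degree.

Choose successively $w_i>0$ whose degree is outside the $\QQ$-span of the previous degrees. Let $E=\langle u,w_1,\ldots,w_{i-1}\rangle$, and assume inductively that its degrees lie in that span. For $\theta\in E$, one of $\theta/w_i$ and $w_i/\theta$ has negative degree. Factoring out the larger term of $w_i-\theta$, we can write each nonzero element of $E\langle w_i\rangle$ as
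$$a\,w_i^q\,{\cal U}(b_1w_i^{q_1},\ldots,b_jw_i^{q_j}),$$
with ${\cal U}$ as in Proposition \ref{prop:prep}. This continues the induction and shows that $(u,w)$ is generic. So the process stops, and (i) follows. Complete $(u,w)$ by $z$.

In the last formula, the arguments with nonzero exponent have negative degree. Taylor's formula in these arguments shows that $E[w_i^\QQ]$ is dense in $E\langle w_i\rangle$. Logarithmic differentiation shows that a partial derivative which does not increase the degree of $w_i$, or of the elements of $E$, does not increase it on $E\langle w_i\rangle$. This proves (ii) by induction.

A neighborhood of $(u,w)$ contains a cell $\phi_-<w_k<\phi_+$ over a neighborhood of $(u,w_1,\ldots,w_{k-1})$. If $k=1$ then $\phi_+=\infty$ and (iii) is clear. If $k>1$ we may take $0<\phi_-<\phi_+<\infty$. There are then rationals with $\deg\phi_-<\alpha_k<\deg w_k<\beta_k<\deg\phi_+$. Apply induction to the set where $\phi_-<w_1^{\alpha_k}$ and $w_1^{\beta_k}<\phi_+$. \qed

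The map $y\mapsto(u,w,z)$ is a definable diffeomorphism between neighborhoods. Put $\ell=(\log w_2,\ldots,\log w_k)$ and $\xi=(u,\ell)$. The logarithms are only notation, since derivatives of definable functions with respect to $s$ and $\xi$ are definable. The field $\hat F$ reads
\begin{equation}\label{eq:ab}
\dot\xi=a(s,\xi,z),\qquad\dot z=b(s,\xi,z).
\end{equation}
If $\deg f\leq0$, let $\res f$ be the element of $\KK$ with $\deg(f-\res f)<0$. By (\ref{eq:deg}), $\deg a(y)\leq0$. Write $\res a(y)=a_0(u)=(G(u),g(u))$, and let $\partial_0=\partial_s+a_0\cdot\partial_\xi$ act on $L_0$. This derivation maps each $\KK w^q$ into itself and does not increase degrees. By Lemma \ref{lem:mon} (ii) there is $\delta_0>0$ such that
\begin{equation}\label{eq:d0}
\deg(\partial^jf-\partial_0^jf)\leq\deg f-\delta_0\qquad(f\in L_0,\ j\geq1).
\end{equation}
In particular $\res\circ\,\partial=\partial_0\circ\res$, and $\res$ preserves integrability.

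The field $(\KK,\partial_0,\OO\cap\KK)$ is asymptotic, so $u$ is a generic formal orbit of $G$. Indeed the axioms pass to residues once we know that $\partial_0f\neq0$ when $f\in\KK$ and $f>\OO$. If this failed, $f+X^{-q}$ would have a negative derivative for small $q>0$, against (\ref{eq:H}).

The next lemma says that $z$ is a function of $(u,w)$, up to any power of $1/X$.

\begin{lemma}\label{lem:dense}
$L_0$ is dense in $L$.
\end{lemma}
\prf Put $d(f,E)=\inf_{e\in E}\deg(f-e)$ and $L_i=\langle u,w,z_1,\ldots,z_i\rangle$. Suppose $d(f,L_0)=\rho>-\infty$ for some $f$. For submodels $L_0\subset E\subset E'$ consider the $\KK$-vector space
$$\mathrm{gr}(E'/E)=\{h\in E':d(h,E)\leq\rho\}/\{h\in E':d(h,E)<\rho\}.$$

We claim that $\dim\mathrm{gr}(L_i/L_{i-1})\leq1$. Let $E=L_{i-1}$. By Lemma \ref{lem:mon} (i), the infimum $\rho_0=d(z_i,E)$ is not attained. An element of $L_i\setminus E$ is $\phi(z_i)$, with $\phi$ definable over $E$ and $\phi'(z_i)\neq0$. Apply Proposition \ref{prop:prep} to $\phi'$. Let $\rho_1>\rho_0$ be the least of the degrees of $z_i-\theta$ and of $z_i$ minus the finite endpoints of the interval. If $\deg(\zeta-z_i)<\rho_1$, then $\deg(\phi'(\zeta)/\phi'(z_i)-1)\leq\deg(\zeta-z_i)-\rho_1$. So for $e\in E$ with $\deg(z_i-e)<\rho_1$, the mean value theorem gives
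$$\deg\big(\phi(z_i)-\phi(e)-\phi'(e)(z_i-e)\big)\leq\deg\phi'(z_i)+2\deg(z_i-e)-\rho_1.$$
If $\rho_0=-\infty$, this shows that $E$ is dense in $L_i$. Otherwise take $\deg(z_i-e)$ close to $\rho_0$. Modulo $E$, $\phi(z_i)$ then equals $\phi'(e)z_i$ up to an error of degree less than $d(\phi'(e)z_i,E)$. Two coefficients $\phi'(e)$ of equal degree are proportional over $\KK$ up to lower degree. This proves the claim.

The sequence $\mathrm{gr}(L_{i-1}/L_0)\to\mathrm{gr}(L_i/L_0)\to\mathrm{gr}(L_i/L_{i-1})$ is exact, so $\dim\mathrm{gr}(L/L_0)\leq l$.

Subtracting an element of $L_0$, we may assume $\deg f<\rho+\delta_0$. By (\ref{eq:deg}) and (\ref{eq:d0}),
\begin{equation}\label{eq:app}
\deg(\partial^jf-\partial_0^je)\leq\deg(f-e)\qquad\mbox{if }e\in L_0\mbox{ and }\deg e\leq\deg f.
\end{equation}
Hence all the $\partial^jf$ have classes in $\mathrm{gr}(L/L_0)$. So there are $c_0,\ldots,c_l\in\KK$ with $\max|c_j|=1$, and a finite sum of monomials $h$, such that $\deg(\sum c_j\partial^jf-h)<\rho$.

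Lemma \ref{lem:mon} (i) provides monomials $\nn_1,\nn_2,\ldots$ of strictly decreasing degrees with $\rho\leq\deg(f-\nn_1-\cdots-\nn_i)<\deg\nn_i$. By (\ref{eq:app}),
$$\deg\Big(\sum_jc_j\partial_0^j(\nn_1+\cdots+\nn_i)-h\Big)<\deg\nn_i.$$
Thus $\sum_jc_j\partial_0^j\nn_i$ is the term of $h$ having the same exponent as $\nn_i$, and it vanishes for large $i$. By (\ref{eq:d0}) and (\ref{eq:deg}), $\sum_j\st(c_j)(\deg\nn_i)^j=0$ for large $i$. A nonzero real polynomial cannot have infinitely many roots. \qed

\paragraph{A normal form} We now choose coordinates in which $\hat F$ is an exponentially small perturbation of a skew product over $G$.

\begin{lemma}\label{lem:nf}
Assume that $DF(y)$ is symmetrizable for the original derivation. If $\partial_0\neq0$ on $\KK$, then $DG(u)$ is symmetrizable over $\KK$.

Let moreover $r\geq1$, let $\Omega$ be a neighborhood of $y$, and let $f$ be a definable map whose coordinates at $y$ are in $\OO$. Write $\res f(y)=f_0(u)$. There are rationals $0<3\kappa<\delta\leq1$, a cone ${\cal C}$, and a definable chart $\Xi$ from ${\cal C}\times\{\|\eta\|<1\}$ onto a neighborhood of $y$ in $\Omega$, extending the coordinates $(u,w)$, in which $\hat F$ reads
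\begin{equation}\label{eq:nf}
\dot u=G(u)+R_1,\qquad\dot\ell=g(u)+R_2,\qquad\dot\eta=H(s,\xi)\eta+R_3.
\end{equation}
At $y$ we have $\|\eta\|\leq X^{-1}$. For a definable invertible matrix $P(u)$, and $H^0=(\partial_0P+P\,DG)P^{-1}$, the following hold on the chart. Derivatives are taken in $(s,\xi,\eta)$ and have orders $1$ to $r+3$.
\begin{description}
\item[(a)] The $R_i$, their derivatives, and $f\circ\Xi-f_0$ are bounded by $e^{-\delta s}$.
\item[(b)] Each diagonal entry $\lambda$ of $H$ or $H^0$ is everywhere $<-3\kappa$ or everywhere $>-\kappa/2$. The off-diagonal parts have norm at most $\kappa/10$.
\item[(c)] $N(u)$ bounds the derivatives of these off-diagonal parts and of the $\log|\lambda+\kappa|$. It also bounds $G,g,f_0,P^{\pm1}$ and their derivatives. Each $g_i$ stays in a compact subset of $]\alpha_i,\beta_i[$.
\item[(d)] The derivatives of $\Xi$, and $(D\Xi)^{-1}$, are bounded by a power of $e^s$.
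\end{description}
\end{lemma}
\prf Let $J$ be the Jacobian matrix of $(a,b)$ with respect to $x=(\xi,z)$, at $y$. In the coordinates $(s,x)$ we have $F=\phi\cdot(1,a,b)$ with $\phi>0$. In the variables $\delta s$ and $\delta x-(a,b)\delta s$, its variational equation is block triangular, with diagonal block $\phi J$. By Lemma \ref{lem:sym}, $J$ is symmetrizable for the new derivation.

Let $K$ be a large integer. Below, $C$ denotes constants independent of $K$. Since $X$ is a scale, the ball of radius $X^{-C}$ about $(u,w,z)$ corresponds to points of $\Omega$. On this ball the derivatives that we need of $a$, $b$, $f$ and the coordinate change are bounded by $X^C$.

By Lemma \ref{lem:dense} there is $h\in L_0^l$ with $\deg(z-h)\leq-2K$. By Lemma \ref{lem:mon} (ii), $h$ and its derivatives have degree at most $C$. The variable $z'=z-h(s,\xi)$ satisfies an equation $\dot z'=b'(s,\xi,z')$, and $\deg b'(y)\leq-2K$ by (\ref{eq:deg}). Hence $b'(s,\xi,0)$ has degree at most $C-2K$. It lies in $L_0^l$, so its derivatives obey the same bound.

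In the coordinates $(\xi,z')$, the lower left block of the Jacobian matrix at $y$ therefore has degree at most $C-2K$. This matrix is symmetrized by a matrix which, like its inverse, has degree at most $C$. So for large $K$ the lower left block can be deleted, and Lemma \ref{lem:sym} (ii) applies to the two diagonal blocks $J_1$ and $J_2$.

The block $J_1$ has degree at most $0$, and $\res J_1=\partial_\xi a_0$. Write a symmetrizing matrix as $Q_1\Delta Q_2$, with $Q_i$ orthogonal and $\Delta$ diagonal. Then $\Delta$ symmetrizes $\tilde J=J_1^{Q_2}$, and $\deg\tilde J\leq0$. So
$$\frac{\Delta_i}{\Delta_j}\tilde J_{ij}-\frac{\Delta_j}{\Delta_i}\tilde J_{ji}$$
is integrable for all $i,j$. If $\deg\Delta_i>\deg\Delta_j$, this forces $\res\tilde J_{ij}=0$. Thus $\res\tilde J=(\partial_\xi a_0)^{\res Q_2}$ is block triangular, with blocks indexed by the values of $\deg\Delta_i$. Each diagonal block is symmetrized by the diagonal matrix of the $\res(\Delta_i/\Delta_{i_0})$, for some $i_0$ in the block.

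If $\partial_0\neq0$ on $\KK$, Lemma \ref{lem:sym} shows that $\partial_\xi a_0$ is symmetrizable over $\KK$, and then so is its diagonal block $DG$. Choose $P$ so that the off-diagonal part of $H^0$ is integrable, hence infinitesimal. If $\partial_0=0$ on $\KK$, then $G=0$ near $u$ and we take $P=I$.

Next choose $P_2$ with $\deg P_2^{\pm1}\leq C$ such that $J_2^{P_2}$ has an integrable off-diagonal part. By Lemma \ref{lem:dense} we can take its entries in $L_0$. Put $\eta=X^KP_2z'$, $\tilde a=a(s,\xi,h)$ and
$$H=K\,I+\big(\partial_sP_2+\tilde a\cdot\partial_\xi P_2+P_2\,\partial_{z'}b'(s,\xi,0)\big)P_2^{-1}.$$
This matrix over $L_0$ differs from $K\,I+J_2^{P_2}$ by terms of negative degree. So its off-diagonal part is infinitesimal.

The remainder $R_3$ comes from $b'(s,\xi,0)$, from the quadratic Taylor remainder of $b'$, and from $a-\tilde a$. For $\|\eta\|\leq1$ it is bounded by $X^{C-K}$, as are $a-\tilde a$ and the derivatives of both. Also $(R_1,R_2)=(a-\tilde a)+(\tilde a-a_0)$, where $\tilde a-a_0$ has entries in $L_0$ of negative degree. Hence (a) and (d) hold over the point $(u,w)$ for some $\delta$, and $\deg\eta(y)\leq C-K$.

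Each diagonal entry $\lambda$ has a standard part in $[-\infty,\infty]$, so (b) holds at $(u,w)$ for small $\kappa$. The quantities in (c) lie in $L_0$ and have degree at most $0$ by Lemma \ref{lem:mon} (ii), so an element of $\KK$ bounds them. Finally $\st g_i=\deg w_i$. All these are first order properties of $(u,w)$, and they hold on a cone by Lemma \ref{lem:mon} (iii). \qed

\paragraph{From formal orbits to true ones} Let $B$ be an open subset of a Euclidean space, and let $X>0$ be a function with $dX(F)>0$. A {\em pencil} in $\Omega$ over $B$, of class $C^r$, dimension $d$ and exponent $C$, consists of an open ball ${\cal D}\subset\RR^{d-1}$, a $C^r$ submersion $\varpi:{\cal D}\to B$, and a $C^r$ immersion $Y:{\cal D}\times[s_0,\infty[\to\Omega$ such that
\begin{description}
\item[(P1)] $\partial_sY=\hat F(Y)$, $X(Y)=e^s$, and the derivatives of $Y(c,s)$ in $c$ of orders $1$ to $r$ are uniformly $O(e^{Cs})$;
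\item[(P2)] every $O(e^{-Cs})$ solution of the variational equation along $Y(c,\cdot)$ which is tangent to the levels of $X$ equals $\partial_cY\,v$ for some $v\in\ker d\varpi$.
\end{description}
When $F=0$, a pencil is an open ball ${\cal D}$ with closure in $\Omega$, together with $Y(c,s)=\varpi(c)=c$. Its dimension is that of ${\cal D}$.

\begin{proposition}\label{prop:pen}
Let $y$ be a generic formal orbit of $F$. If $\partial\neq0$, assume that $DF(y)$ is symmetrizable and fix a scale $X$. Let $r,\Omega,f$ be as in Lemma \ref{lem:nf}. There are a test passed by $y$, a definable open set $B$, a definable $C^r$ map $\bar f$ on $B$, and countably many $C^r$ pencils in $\Omega$ over $B$, with a common dimension and exponent, such that
\begin{description}
\item[(i)] every true orbit passing the test eventually lies on a curve $Y(c,\cdot)$ of one of the pencils;
\item[(ii)] on each pencil, $f(Y(c,s))\to\bar f(\varpi(c))$ uniformly as $s\to\infty$;
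\item[(iii)] the images of the maps $\varpi$ cover $B$.
\end{description}
\end{proposition}
\prf If $\partial=0$, take a neighborhood $B\subset\Omega$ of $y$ on which $F=0$ and $f$ is $C^r$. Take $\bar f=f$, the test $y\in B$, and a cover of $B$ by balls with closure in $B$. This settles in particular the dimension $\nu=0$. We argue by induction on $\nu$, assuming $\partial\neq0$ and using Lemma \ref{lem:nf}.

{\em Step 1: the reduced field.} Choose a neighborhood $\Omega_1$ of $u$ and a continuous definable $N_1$ on it with this property: for $u'\in\Omega_1$, the ball of radius $1/N_1(u')$ about $u'$ lies in $\Omega_0$, and $N\leq N_1(u')$ on that ball.

Suppose $\partial_0\neq0$ on $\KK$. Let $X_1$ be a scale of $\KK$ and $\psi=\partial_0X_1/X_1$. It is positive, and infinitesimal by (\ref{eq:deg}). Shrink $\Omega_1$ so that on it $\psi>0$ and a power of $X_1$ bounds $N_1$, as well as $\psi^{\pm1},X_1,G$ and their derivatives up to order $r+2$. Apply the induction hypothesis to $u$, $G$, $r+1$, $\Omega_1$ and the map $(f_0,\psi)$. We get a test ${\cal T}_0$, which we may suppose to contain $u\in\Omega_1$, a set $B_0$, a map $(\bar f,\bar\psi)$, and pencils $Y_0(c_0,\sigma)$ of dimension $d_0$.

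Only now do we choose a small rational $\eps>0$. Call a quantity {\em slow} if it is $O(e^{C\eps s})$, uniformly on the family considered, where $C$ depends neither on $\eps$ nor on the family. Finitely many smallness conditions on $\eps$ will be needed.

Put $B=\{\bar\psi<\eps\}\subset B_0$ and add the condition $\psi<\eps/2$ to ${\cal T}_0$. In each pencil, cover $\varpi^{-1}(B)$ by countably many relatively compact balls. On each ball increase $\sigma_0$ so that $\psi(Y_0)<\eps$ for $\sigma\geq\sigma_0$. Properties (i)--(iii) hold for these pencils over $B$.

If $\partial_0=0$ on $\KK$, apply the first paragraph of the proof to $u$, $r+1$, $\Omega_1$ and $f_0$ to obtain ${\cal T}_0$, $B$, $\bar f$ and the pencils.

{\em Step 2: the unperturbed solutions.} Fix one of these pencils. Consider the solutions $\xi_c=(u_c,\ell_c)$ of $\dot u=G(u)$, $\dot\ell=g(u)$ for which $u_c$ runs along a curve of the pencil. If $\partial_0\neq0$ on $\KK$, they are given by
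$$u_c(s)=Y_0(c_0,\sigma),\qquad s=t_0+\int_{\sigma_0}^{\sigma}\frac{d\sigma'}{\psi(Y_0(c_0,\sigma'))},\qquad\ell_c(s)=\ell_0+\int_{t_0}^sg(u_c),$$
with $c=(c_0,t_0,\ell_0)$. Otherwise $u_c=c_0$, $\ell_c=\ell_0+sg(c_0)$ and $c=(c_0,\ell_0)$. In both cases $c$ has $d_0+k-1$ coordinates and $c\mapsto\xi_c(s)$ is an immersion. Put $\varpi(c)=\varpi(c_0)$. We let $c$ vary in one of countably many bounded open sets and take $s$ large.

In the first case $\sigma\leq\eps s+O(1)$. Also $\sigma\to\infty$ uniformly, because $1/\psi$ is bounded by a power of $e^\sigma$. By (P1) and implicit differentiation, $N_1(u_c)$ and the derivatives of $\xi_c$ in $c$ of orders $1$ to $r+1$ are slow. Moreover:
\begin{description}
\item[$(*)$] every $O(e^{-\kappa s/2})$ solution $\omega$ of $\dot\omega=DG(u_c)\omega$ equals $\partial_cu_c\,v$ for some $v\in\ker d\varpi$.
\end{description}
To see this, project $\omega$ along $G$ onto $\ker dX_1$. The projection solves the variational equation in the time $\sigma$, and it is $O(e^{(C-\kappa/(2\eps))\sigma})$. So (P2) applies when $\eps$ is small. What remains of $\omega$ is a solution parallel to $G$. It is a constant multiple of $G(u_c)$, obtained by varying $t_0$. In the second case the bounds and $(*)$ are obvious.

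{\em Step 3: the new pencils.} In (\ref{eq:nf}) substitute $(u,\ell,\eta)=(\xi_c,0)+S_c\zeta$, where
$$S_c\zeta=\big(e^{-\kappa s}P(u_c)^{-1}\zeta_1,\ e^{-\kappa s/2}\zeta_2,\ e^{-\kappa s}\zeta_3\big).$$
For $\|\zeta\|\leq1$ and large $s$ this point lies in the chart, by Step 2 and Lemma \ref{lem:nf} (c). The equation becomes (\ref{eq:LP}), where the $\mu_i$ are the diagonal entries of
$$\mathrm{diag}\big(\kappa I+H^0(u_c),\ \tfrac\kappa2I,\ \kappa I+H(s,\xi_c)\big).$$
So $|\mu_i|\geq\kappa/2$. The off-diagonal entries contribute to $\rho$ a linear term of norm at most $1/5$, with slow derivatives. By (a), (c) and Taylor's formula, the rest of $\rho$ is $e^{-\kappa s/2}$ times a function which is slow with its derivatives. The bound on the derivatives of $\log|\lambda+\kappa|$ is what allows us to replace $\xi$ by $\xi_c$ in the possibly large entries of $H$.

For every large integer $s_0$, Lemma \ref{lem:LP} gives solutions $x(c,\theta,s)=(\xi_c,0)+S_c\zeta(c,\theta,s)$ of (\ref{eq:nf}), where $\zeta$ is $C^r$ with slow derivatives. We show that $(c,\theta)\mapsto x(c,\theta,s_0)$ has constant rank.

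Call a vector function $\omega$ {\em fast} if $S_c^{-1}\omega=O(e^{\kappa s/4})$. By Lemma \ref{lem:LP}, the fast solutions of the variational equation along $x$ are exactly the $\partial_\theta x\,\vartheta$, with $\vartheta$ unique. Also $\partial_cx\,v-(\partial_c\xi_c\,v,0)$ is fast for every $v$. Hence the kernel of $D_{(c,\theta)}x$ projects isomorphically onto
$${\cal N}_c=\{v:(\partial_c\xi_c\,v,0)\mbox{ is fast}\}.$$
The map $v\mapsto\partial_cu_c\,v$ sends ${\cal N}_c$ to the space of solutions of $\dot\omega=DG(u_c)\omega$ with $e^{\kappa s}P\omega=O(e^{\kappa s/4})$. It is bijective by $(*)$, because the variation of $\ell$ must be $-\int_s^\infty Dg(u_c)\omega$, and one choice of the variation of $\ell_0$ achieves this. Property $(*)$ also gives ${\cal N}_c\subset\ker d\varpi$. By Lemma \ref{lem:LP} (i), applied to $\dot\zeta_1=(\kappa I+H^0)\zeta_1$, the dimension of ${\cal N}_c$ is the number of diagonal entries of $H^0$ below $-\kappa$. So the rank is $d-1$, where
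$$d=d_0+k+\#\{i:H_{ii}<-\kappa\}.$$

Through each $(c,\theta)$ take a small affine ball ${\cal D}$ of dimension $d-1$ transverse to the kernel. By the rank theorem, it carries all the solutions, and all the values of $\varpi$, which come from a neighborhood of $(c,\theta)$. Countably many such balls therefore suffice. On each of them $\varpi$ is a submersion and $Y=\Xi\circ x$ is an immersion.

Property (P1) follows from Lemma \ref{lem:nf} (d). By the same bound, an $O(e^{-Cs})$ variational solution is fast in the chart when $C$ is large. It then comes from varying $\theta$, which gives (P2). Property (iii) is inherited. Property (ii) holds because $f(Y)-f_0(u_c)\to0$ uniformly.

{\em Step 4: the test.} We require that
\begin{itemize}
\item the point lies in the chart, $dX(F)>0$, $1/X\in\mm$, $\|\eta\|\leq X^{-1}$ and $N_1(u)\leq X^\eps$;
\item $u$ passes ${\cal T}_0$;
\item the ball of radius $X^{-\kappa}$ about $u$ lies in the sets occurring in ${\cal T}_0$, and the functions occurring in ${\cal T}_0$ oscillate by at most $X^{-\kappa/2}$ on it.
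\end{itemize}
The formal orbit passes this test, since $u$ is generic and every positive power of $X$ exceeds $\KK$.

Let a true orbit pass the test, and parametrize it by $s$. Then $\dot u=G(u)+O(e^{-\delta s})$. Look for a solution of $\dot{\bar u}=G(\bar u)$ in the form $\bar u=u+e^{-2\kappa s}P(u)^{-1}\zeta$. This is again an equation (\ref{eq:LP}), with $\mu_i=2\kappa+H^0_{ii}(u)$. So Lemma \ref{lem:LP} (i) gives a solution with $\bar u-u=O(e^{-3\kappa s/2})$.

The orbit $\bar u$ passes ${\cal T}_0$, and therefore eventually runs along a pencil of Step 1. Since $\dot\ell-g(\bar u)=O(e^{-\kappa s})$, there is $c$ with $u_c=\bar u$ and $\ell-\ell_c=O(e^{-\kappa s})$. In the coordinates of Step 3 our orbit has $\zeta\to0$. For large $s_0$ it is thus one of the $x(c,\theta,\cdot)$, which proves (i). \qed

\paragraph{Proof of Theorem \ref{th:main}} Call a test {\em good} if there are finitely many $Z_i\subset{\cal E}$, and manifolds $M_{ij}$ as in assertion (ii) of the theorem, such that $\bigcup M_{ij}$ contains each point of $W({\cal E})$ whose orbit passes the test.

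We first show that every formal orbit $y\in\Omega$ with coordinates in $\OO$ passes a good test. Take a smooth enough cell $S$ of least dimension containing $y$. It is the image of an open set by a graph map $f$, and $y=f(y')$ with $y'$ generic. By the chain rule, $F$ is tangent to $S$ over a neighborhood of $y'$. It induces there a field $F'$, of which $y'$ is a formal orbit.

Suppose $\partial\neq0$. The matrix $DF(y)$ is symmetric in case (A), and block triangular with symmetric diagonal blocks in case (P). In coordinates flattening $S$, it is block triangular with $DF'(y')$ as a diagonal block. So $DF'(y')$ is symmetrizable by Lemma \ref{lem:sym}.

Whether or not $\partial=0$, apply Proposition \ref{prop:pen} to $y'$ and $f$, and add $y\in S$ to the test. Partition $\bar f^{-1}({\cal E})$ into finitely many definable $C^r$ manifolds $B_i$, each mapped submersively by $\bar f$ onto a definable manifold $Z_i$. The curves $f\circ Y(c,\cdot)$ with $\varpi(c)\in B_i$ tend to equilibria, so they are full forward orbits. They fill countably many submanifolds of dimension $d-\mathrm{codim}\,B_i$, on which $\pi=\bar f\circ\varpi$. Take for the $M_{ij}$ these submanifolds and their preimages by the $\Phi_t$, $t\in\NN$. This shows that the test is good.

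It remains to see that finitely many good tests cover $W({\cal E})$. If not, some ultrafilter on $W({\cal E})$ contains, for each good test, the set of points whose orbit fails it. The corresponding ultraproduct of the fields of Example \ref{ex:hardy} is an asymptotic field. The orbits define in it a formal orbit $y\in\Omega$ with coordinates in $\OO$. By \L o\'s's theorem $y$ fails every good test, a contradiction. \qed

\section{Convergence and non convergence toward degenerate equilibria}\label{sec:sa}
From now on norms are Euclidean.

\begin{proposition}\label{prop:sa}
Let $F$ be a smooth vector field whose Jacobian matrix is symmetric at each equilibrium. Let $(x_n)$ satisfy (\ref{eq:sa}) and (a)--(d), and let $C$ be a Borel set of equilibria.
\begin{description}
\item[(i)] If $W(C)$ is thin, then $\Pr(x_\infty\in C)=0$.
\item[(ii)] If $W(C)$ has nonempty interior and the process is irreducible, then $\Pr(x_\infty\in C)>0$.
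\end{description}
\end{proposition}
\prf We may assume $q\leq4$. Let $\tau_n=\sum_{i\leq n}\gamma_i=A\log n+O(1)$. Below, $\eps>0$ is small and $K$ denotes constants depending only on $A$. If $\chi(t,x)$ has first and second derivatives $O(e^{K\eps t})$, uniformly in $x$, then for $x_n$ in a bounded set
\begin{equation}\label{eq:tay}
\chi(\tau_{n+1},x_{n+1})-\chi(\tau_n,x_n)=\gamma_{n+1}\big(\dot\chi+D_x\chi\,U_{n+1}+r_{n+1}\big).
\end{equation}
Here $\dot\chi=\partial_t\chi+D_x\chi\,F$ and $D_x\chi$ are taken at $(\tau_n,x_n)$, and $r_{n+1}=O(n^{K\eps-1}(1+\|U_{n+1}\|^2))$. For small $\eps$, the powers $q/2$ of these bounds have summable expectations. So $\sum\|r_n\|^2<\infty$ almost surely when $(x_n)$ is bounded.

We shall attach to each equilibrium $p$ bounded neighborhoods ${\cal V}'\subset{\cal V}$. Countably many of the ${\cal V}'$ cover the equilibria. For (i) it is then enough to show that $\Gamma=\{x_\infty\in C\cap{\cal V}'\}$ is null. For (ii), Baire's theorem gives one of these ${\cal V}'$ and a nonempty open set $O\subset W(C)$ whose forward orbits stay in $\overline{{\cal V}'}$.

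{\em Case 1: $DF(p)$ has a positive eigenvalue.} Write a local $C^3$ center-stable manifold as $x^u=\varphi(x^{cs})$. Let $\chi=x^u-\varphi(x^{cs})$, cut off away from $p$. On a small ${\cal V}$ we have $\langle\chi,\dot\chi\rangle\geq c\|\chi\|^2$ with $c>0$. Take $\overline{{\cal V}'}\subset{\cal V}$. Then $\chi$ vanishes on the orbits which stay in $\overline{{\cal V}'}$, so this case does not arise in (ii). On $\Gamma$ we have $\chi(x_n)\to0$. By (\ref{eq:tay}) and Theorem \ref{th:RT}, $\Pr(\Gamma)=0$.

{\em Case 2: all eigenvalues are nonpositive.} By the reduction theorem (\cite{SSTC}, Section 5.1) there are $C^4$ coordinates $(a,b)$ centered at $p$ in which
$$\dot a=G(a),\qquad\langle b,\dot b\rangle\leq-c\|b\|^2,$$
with $G$ of class $C^4$, $G(0)=0$ and $DG(0)=0$. Let ${\cal V}$, ${\cal V}''$ and ${\cal V}'$ be the sets where $\|a\|$ and $\|b\|$ are less than $\varrho$, $\varrho/2$ and $\varrho/4$. For small $\varrho$ we can cut off $G$ outside $\{\|a\|\leq\varrho\}$ so that $\|DG\|\leq\eps$. Its flow $\Psi$ then has derivatives up to order $3$ which are $O(e^{3\eps|t|})$.

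Let $h$ be a compactly supported extension of the coordinate $a$ from ${\cal V}$, and put $\theta_n=\Psi_{-\tau_n}(h(x_n))$. For the function $\Psi_{-t}\circ h$, the drift in (\ref{eq:tay}) vanishes in ${\cal V}$. Hence $\sum n^{1/3}(\theta_{n+1}-\theta_n)$ converges almost surely on the event that $x_n\in{\cal V}$ for all large $n$. On this event
\begin{equation}\label{eq:sh}
\theta_n-\theta_\infty=O(n^{-1/3}),\qquad h(x_n)-\Psi_{\tau_n}(\theta_\infty)\to0.
\end{equation}

We prove (i). Let $B_0$ be the set of $a$ such that $\|\Psi_t(a)\|<\varrho$ for $t\geq0$ and $(\Psi_t(a),0)$ converges to a point of $C$. The set $B_0\times\{\|b\|<\varrho\}$ lies in $W(C)$, hence in countably many compact pieces of hypersurfaces. For $a\in B_0$, Baire's theorem shows that one piece contains an open subset of the fiber over $a$. This subset contains a point $(a,b)$ with $b$ rational, and the hypersurface is transverse there to the slice where $b$ is fixed. So $B_0$ is thin. If there is no variable $a$, this means that $B_0$ is empty.

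On $\Gamma$, $\theta_\infty$ lies in the thin set $\bigcup_{j\in\NN}\Psi_{-j}(B_0)$. It is therefore enough to show that $\Gamma'=\Gamma\cap\{\phi(\theta_\infty)=0\}$ is null when $\phi(a)$ is one coordinate of $a$ minus a compactly supported $C^3$ function of the others. Put $\phi_t=\phi\circ\Psi_{-t}$, so that $\|\nabla\phi_t\|\geq e^{-\eps t}$, and let
$$\chi(t,x)=e^{\eps t}\,\frac{\phi_t}{\|\nabla\phi_t\|}(h(x)).$$
Along an orbit of $\Psi$, $\phi_t$ is constant and $\log\|\nabla\phi_t\|$ has derivative at most $\eps$. Hence $\chi\dot\chi\geq0$ in ${\cal V}$. On $\Gamma'$ we have $\phi_{\tau_n}(h(x_n))=\phi(\theta_n)=O(n^{-1/3})$. So $\chi(\tau_n,x_n)\to0$, and $e^{-\eps\tau_n}D_x\chi$ is, up to $o(1)$, a unit covector composed with the surjective map $Dh(x_\infty)$. Theorem \ref{th:RT} with $c_{n+1}=\gamma_{n+1}e^{\eps\tau_n}$ gives $\Pr(\Gamma')=0$.

We prove (ii). Take a nonempty open $O'$ with compact closure in $O$, and a large $n$ with $\Pr(x_n\in O')>0$. Condition on this event, and let $T$ be the next exit time from ${\cal V}$. Apply (\ref{eq:tay}) to $\theta'_j=\Psi_{\tau_n-\tau_j}(h(x_j))$ and to a compactly supported extension $v$ of $\|b\|^2$. Between $n$ and $T$, the drifts are zero and nonpositive respectively. The total variance of the martingale terms and the total expected size of the remainders are $O(n^{K\eps-1})$.

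By the inequalities of Doob and Markov, the following therefore holds with conditional probability close to one, for all $n\leq j<T$:
\begin{itemize}
\item $\theta'_j$ stays in a fixed compact subset of the open set $h(O)$, and $v(x_j)\leq\varrho^2/4$;
\item $\|x_{j+1}-x_j\|$ is less than the distance from ${\cal V}''$ to the complement of ${\cal V}$.
\end{itemize}
The first property gives $x_j\in\overline{{\cal V}''}$, and the second then gives $T=\infty$. On this event $v(x_j)$ converges and $\sum\gamma_{j+1}v(x_j)<\infty$, so $v(x_j)\to0$. Since $\lim\theta'_j\in h(O)$, (\ref{eq:sh}) shows that $x_j$ converges to a point of $C$. \qed

\paragraph{Proof of Theorem \ref{th:an}} Apply Theorem \ref{th:main} in case (A), with $r=3$, to the balls of radius $R=1,2,\ldots$ After subdivision, keep the $Z_i$ contained in $\{R-1\leq\|x\|<R\}$ for which $d_i=m$. They form a locally finite family. The manifolds $M_{ij}$ of dimension less than $m$ have a thin union.

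By Theorem 2.1 of \cite{Tad}, bounded iterates converge to a critical point when $V$ is analytic and $\sum\gamma_{n+1}\tau_n^2U_{n+1}$ converges, which holds almost surely here. The critical points outside $\bigcup Z_i$ have a thin basin, so (i) follows from Proposition \ref{prop:sa}. In (ii), each $C\cap Z_i$ is a finite union of manifolds of positive codimension in $Z_i$. Their preimages by the submersions $\pi|M_{ij}$ are thin, and the same proposition applies. In (iii), $C$ meets some $\pi(M_{ij})$ with $M_{ij}$ open, so $W(C)$ has nonempty interior. \qed

\paragraph{Proof of Theorem \ref{th:pol}} Apply Theorem \ref{th:main} in case (P), with $r=3$. Subdivide so that $(V,p)\mapsto V$ is a submersion from each $Z_i$ onto a definable manifold $P_i$. For fixed $V$, the fibers $Z_i(V)$ and $M_{ij}(V)$ satisfy the conclusion of Theorem \ref{th:main} for $-\nabla V$, with dimensions $d_i-\dim P_i$. The previous proof thus works with the $Z_i(V)$ such that $d_i-\dim P_i=m$.

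The first set of the statement is the union of those among these $Z_i$ which satisfy $\dim Z_i=\dim P_i$. The second is the fiberwise closure of the union of all these $Z_i$. Both are semialgebraic over $\QQ$. \qed

\section{Gradient-like vector fields}\label{sec:und}
We prove Theorem \ref{th:und}. As in Richardson \cite{Ric}, real parameters are forced to be close to integers. Here this is done by resonance.

By Matiyasevich's theorem \cite{Mat}, there is an integer polynomial $Q(j,\lambda)$, $\lambda\in\RR^k$, such that the set ${\cal J}$ of $j\in\NN$ for which $Q_j=Q(j,\cdot)$ has a zero in $\NN^k$ is not recursive. Let $K(\lambda)=K_j(1+\|\lambda\|^2)^{\deg Q}$. We can compute an integer $K_j\geq1$ such that $|Q_j(\lambda')-Q_j(\lambda)|<1/2$ whenever $\max_l|\lambda'_l-\lambda_l|\leq1/K(\lambda)$.

\paragraph{An auxiliary flow} Let $y=(\lambda,\beta,w,f,z_1,\ldots,z_k)$, where $\beta$ is real and $w,f,z_l$ are complex. In a time $\sigma$, let $y'=G(y)$ be the system
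$$\lambda'=0,\quad\beta'=0,\quad w'=iw,\quad f'=iwf,\quad z_l'=(i\lambda_l-\beta^2)z_l+f.$$
Put $\alpha_0=4Q_j(\lambda)^2-1$ and $\alpha_l=K(\lambda)^2|f|^2-|z_l|^2$ for $1\leq l\leq k$. We have $f=\sum_{n\geq0}f_ne^{in\sigma}$ with $f_n=f(0)e^{-w(0)}w(0)^n/n!$. If $\beta\neq0$, the orbit approaches a periodic one exponentially fast, and the time average of $\alpha_l$ for $l\geq1$ is
$$\bar\alpha_l=\sum_{n\geq0}|f_n|^2\Big(K(\lambda)^2-\frac1{\beta^4+(n-\lambda_l)^2}\Big).$$

Suppose that $\beta\neq0$, $f(0)\neq0$ and $\bar\alpha_l\leq0$ for $0\leq l\leq k$. Then $|Q_j(\lambda)|\leq1/2$, and each $\lambda_l$ is within $1/K(\lambda)$ of $\NN$. So $j\in{\cal J}$.

Conversely let $j\in{\cal J}$. Take for $\lambda$ a zero of $Q_j$ in $\NN^k$, with $w(0)=f(0)=1$ and $\beta\neq0$ small. All the averages are negative. Hence there are $C,c>0$ such that, on a nonempty open set of initial conditions,
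\begin{equation}\label{eq:neg}
\int_0^\sigma\alpha_l\leq C-c\sigma\qquad(\sigma\geq0,\ 0\leq l\leq k).
\end{equation}

\paragraph{Proof of Theorem \ref{th:und}} Let $d\geq2$ be an even integer, independent of $j$, which bounds the degrees of $G$ and of the $\alpha_l$. For $x=(x_0,x')$, with $x'$ in the space of $y$, define the homogeneous polynomials
$$\tilde G(x)=(0,x_0^{d+1}G(x'/x_0)),\qquad\tilde\alpha_l(x)=x_0^d\,\alpha_l(x'/x_0).$$
Let $M$ be the sum of the absolute values of all their coefficients. With new real variables $e=(e_0,\ldots,e_k)$, let $F_j$ be the field of degree $D=d+1$ given by
$$\dot x=\tilde G(x)-2M\|x\|^dx,\qquad\dot e_l=\big(\tilde\alpha_l(x)-2M\|x\|^d+2^{d+2}M\|e\|^d\big)e_l.$$
For $V=\frac12(\|x\|^2-\|e\|^2)$ we get
$$\langle\nabla V,F_j\rangle\leq M\big(-\|x\|^{d+2}+3\|x\|^d\|e\|^2-2^{d+2}\|e\|^{d+2}\big).$$
This is negative outside the origin, as one sees by separating the cases $\|e\|\leq\|x\|/2$ and $\|x\|<2\|e\|$. Assertion (i) follows by homogeneity.

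Where $x_0\neq0$, put $y=x'/x_0$, $\hat e=e/x_0$ and $d\sigma=x_0^d\,dt$. Then
$$y'=G(y),\qquad x_0'=-2M(1+\|y\|^2)^{d/2}x_0,\qquad\hat e_l'=\big(\alpha_l(y)+2^{d+2}M\|\hat e\|^d\big)\hat e_l.$$
If $j\in{\cal J}$, then (\ref{eq:neg}) shows that $\hat e\to0$ whenever $y(0)$ is in the open set found above and $\hat e(0)$ is small. Since $y$ is bounded and $x_0\to0$, $W(0)$ has nonempty interior.

Now consider an orbit tending to $0$ for which $x_0$, $\beta$, $f$ and all the $e_l$ are initially nonzero. As $y$ is bounded and $x_0\to0$, the time $\sigma$ tends to infinity. As $V$ decreases to $0$, we have $\|e\|\leq\|x\|$, so $\hat e$ is bounded. This forces $\bar\alpha_l\leq0$ for all $l$, and hence $j\in{\cal J}$. So for $j\notin{\cal J}$, $W(0)$ lies in finitely many hyperplanes.

The origin is the only equilibrium and $DF_j(0)=0$. By Proposition \ref{prop:sa}, $\Pr(x_n\to0)>0$ if and only if $j\in{\cal J}$. \qed

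\begin{thebibliography}{99}
\bibitem{Arn} V.~I. Arnold, \emph{Algebraic unsolvability of the problem of Lyapunov stability and the problem of topological classification of singular points of an analytic system of differential equations}, Funct. Anal. Appl. \textbf{4} (1970).
\bibitem{ADH} M.~Aschenbrenner, L.~van den Dries and J.~van der Hoeven, \emph{Asymptotic differential algebra and model theory of transseries}, Ann. of Math. Studies 195, Princeton, 2017.
\bibitem{B16} M.~Bena\"im, \emph{On strict convergence of stochastic gradients}, arXiv:1610.03278.
\bibitem{BD} O.~Brandi\`ere and M.~Duflo, \emph{Les algorithmes stochastiques contournent-ils les pi\`eges?}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{32} (1996), 395--427.
\bibitem{CHJ} R.~Chill, A.~Haraux and M.~A. Jendoubi, \emph{Applications of the \L ojasiewicz--Simon gradient inequality to gradient-like evolution equations}, Anal. Appl. \textbf{7} (2009), 351--372.
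\bibitem{DK} S.~Dereich and S.~Kassing, \emph{Convergence of stochastic gradient descent schemes for \L ojasiewicz-landscapes}, arXiv:2102.09385.
\bibitem{Ding} Y.~Ding, \emph{Non-oscillation of real analytic gradient trajectories}, arXiv:2612.21513.
\bibitem{DL} L.~van den Dries and A.~H. Lewenberg, \emph{$T$-convexity and tame extensions}, J. Symbolic Logic \textbf{60} (1995).
\bibitem{DM} L.~van den Dries and C.~Miller, \emph{Geometric categories and o-minimal structures}, Duke Math. J. \textbf{84} (1996).
\bibitem{GS} D.~Yu. Grigoriev and M.~F. Singer, \emph{Solving ordinary differential equations in terms of series with real exponents}, Trans. Amer. Math. Soc. \textbf{327} (1991).
\bibitem{Kar} K.~Karatapanis, \emph{One-dimensional system arising in stochastic gradient descent}, arXiv:1802.06760.
\bibitem{LR} J.-M. Lion and J.-P. Rolin, \emph{Th\'eor\`eme de pr\'eparation pour les fonctions logarithmico-exponentielles}, Ann. Inst. Fourier \textbf{47} (1997).
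\bibitem{Mat} Yu.~Matiyasevich, \emph{Hilbert's tenth problem}, MIT Press, 1993.
\bibitem{Mil} D.~J. Miller, \emph{A preparation theorem for Weierstrass systems}, Trans. Amer. Math. Soc. \textbf{358} (2006).
\bibitem{Par} A.~Parusi\'nski, \emph{Lipschitz stratification of subanalytic sets}, Ann. Sci. \'Ecole Norm. Sup. \textbf{27} (1994).
\bibitem{Pem90} R.~Pemantle, \emph{Nonconvergence to unstable points in urn models and stochastic approximations}, Ann. Probab. \textbf{18} (1990), 698--712.
\bibitem{Pem91} R.~Pemantle, \emph{When are touchpoints limits for generalized P\'olya urns?}, Proc. Amer. Math. Soc. \textbf{113} (1991).
\bibitem{RT} O.~Raimond and P.~Tarr\`es, \emph{Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes}, arXiv:2311.02978.
\bibitem{Ric} D.~Richardson, \emph{Some undecidable problems involving elementary functions of a real variable}, J. Symbolic Logic \textbf{33} (1968).
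\bibitem{Ros} M.~Rosenlicht, \emph{The rank of a Hardy field}, Trans. Amer. Math. Soc. \textbf{280} (1983).
\bibitem{SSTC} L.~P. Shilnikov, A.~L. Shilnikov, D.~V. Turaev and L.~O. Chua, \emph{Methods of qualitative theory in nonlinear dynamics, Part I}, World Scientific, 1998.
\bibitem{Sz1} Z.~Szafraniec, \emph{On the family of trajectories of an analytic gradient flow converging to a critical point}, arXiv:1912.09149.
\bibitem{Sz2} Z.~Szafraniec, \emph{On the stable set of an analytic gradient flow}, arXiv:2001.07192.
\bibitem{Tad} V.~B. Tadi\'c, \emph{Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema}, Stochastic Process. Appl. \textbf{125} (2015); arXiv:0907.1020.
\end{thebibliography}

\end{document}
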